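# How Contrastive Matching Allocates Rank Among Overlapping Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear code of fixed rank often serves several later requests that need the same source directions. The optimal codes for finite-candidate contrastive matching are known when Gaussian requests occupy disjoint blocks. We characterize every optimal code when the requests overlap arbitrarily and their signal operators commute. Any linear code can be replaced by a random set of common eigenvectors, drawn by squared volume, that does at least as well in expectation for every request, candidate count and predictive weight. An explicit remainder forces every optimal subspace to split along the joint eigenspaces. Commutativity is necessary for invariant optima to exist at all budgets and request probabilities. The proof shows that the matching gain is strictly convex in every rank-one direction, and establishes a Jensen inequality for compressions under this condition alone. Overlap also changes the cost of allocation. Prediction is still solved by sorting, whereas greedy matching attains a fraction $1-1/e$ of the optimum over all subspaces, and any better constant is NP-hard. Requests for contiguous windows of constant quality admit an exact linear program.

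## 1 Introduction

A contrastive objective scores a representation by how well it identifies a positive example among finitely many candidates (van den Oord et al., 2018). With $K$ candidates, no request can earn more than $\log K$ nats (Poole et al., 2019). A code of limited rank may therefore keep different directions under matching than under prediction.

Anonymous (2026, Theorem 3) solves this allocation problem for a Gaussian source in which each request has its own independent block. Every optimal linear code keeps leading directions within blocks, and the largest weighted marginal gains determine how many. In that model a source direction is useful to exactly one request. Random masks, nested targets, sliding windows and filtered views of one signal all fall outside it.

Consider three independent Gaussian coordinates. A request asks for noisy copies of $\{1,2\}$ or $\{2,3\}$ with probability $.3$ each, and of $\{1\}$ or $\{3\}$ with probability $.2$ each. All copies have the same quality. Let $b_k$ be the matching gain when the code stores $k$ requested coordinates. The best single coordinate is the middle one, with gain $.6b_1$. Adding either neighbor gives $.5b_1+.3b_2$, while storing the two ends gives $b_1$. Once the quality is high enough that $b_1>.6\log K$, the ends win, and selection by marginal gains fails.

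This comparison covers only coordinate codes, and a mixture of coordinates might serve the overlapping requests better. Our results rule that out. The best line is the middle axis, and the best plane is orthogonal to it.

For a single Gaussian target, canonical correlation analysis gives the optimal subspace (Hotelling, 1936). Stiles & Wornell (2026) study several Gaussian tasks, including commuting ones, under predictive log loss and a mutual-information budget. Their objective has no candidate list. Multi-criteria dimensionality reduction shares one subspace among several objectives (Tantipongpipat et al., 2019), and optimization over subspaces is NP-hard in general (Lai et al., 2024). Sampling coordinates by squared volume is a standard construction (Lyons, 2003; Deshpande et al., 2006). Xu (2026) uses it to round a leading eigenspace for determinant maximization, with expected loss bounded by an entropy. For the matching objective, we show that this rounding loses nothing.

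We characterize every optimal linear code for commuting requests, bound the departure of near-optimal codes from invariance, and show that commutativity cannot be weakened. The block model is the case of disjoint supports. We then determine how well the allocation can be computed and what an attained matching score implies about prediction.

## 2 Requests that share source directions

Let $Y\sim\mathcal N(0,I_N)$. An encoder stores $Z=QY$, of rank $r\le R$, where $1\le R\le N$. An independent request $j\in\{1,\dots,n\}$ then arrives with probability $p_j>0$. Its target is $X_j=H_jY+W_j$, with independent standard Gaussian noise. The *signal operator* of the request is

$$A_j=\operatorname{Cov}\big(\mathbb E[Y\mid X_j]\big)=I-(I+H_j^TH_j)^{-1},\qquad 0\preceq A_j\prec I.$$

Only the rowspace of $Q$ matters, so we take $QQ^T=I_r$ and write $P=Q^TQ$ for its projector. The eigenvalues of $M_j=QA_jQ^T$ are the squared canonical correlations between code and target. Logarithms are natural.

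The critic sees the request, the target and $K\ge2$ candidate codes. One candidate, in a uniform position, comes from the source that generated the target. The others are independent draws from the law of $Z$. The *matching gain* is $\log K$ minus the least expected log loss for the positive position. It is a function $\Phi_K(M_j)$ of the spectrum of $M_j$ (Appendix A.1). The predictive information is $\Lambda(M_j)=-\frac12\log\det(I-M_j)$. For a finite predictive weight $\lambda\ge0$, the objective is

$$F(Q)=\sum_jp_j\,G(QA_jQ^T),\qquad G=\Phi_K+\lambda\Lambda .$$

This is the objective of Anonymous (2026, Section 4), whose block assumption amounts to $A_jA_l=0$ for $j\ne l$. Except in Proposition 3, we assume

$$A_jA_l=A_lA_j\qquad\text{for all }j,l.$$

Fix a common orthonormal eigenbasis, so that $A_j=\operatorname{diag}(a_{j1},\dots,a_{jN})$. The qualities $a_{ji}\in[0,1)$ are otherwise arbitrary. Storing a set $S$ of coordinates has values

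$$g_j(S)=G\big(\operatorname{diag}(a_{ji})_{i\in S}\big),\qquad f(S)=\sum_jp_jg_j(S),\qquad f^*=\max_{|S|\le R}f(S).$$

Grouping coordinates with the same quality vector $(a_{1i},\dots,a_{ni})$ gives the joint eigenspaces $E_1,\dots,E_q$.

**Sources covered by the model.** Any distribution of coordinate masks is allowed, by treating each mask as a request. Different requests may observe the same coordinate with different qualities. A nondegenerate stationary Gaussian signal on a cycle is also covered when each target is a filtered copy plus nondegenerate stationary Gaussian noise. After whitening, its signal operators are symmetric circulant matrices and hence commute.

## 3 Optimal allocation with overlap

Let $Q_S$ be the submatrix of $Q$ with columns in $S$. By the Cauchy–Binet formula,

$$\Pr(S)=\det(Q_S)^2,\qquad |S|=r,\tag{1}$$

is a probability distribution. It is the projection determinantal law of the rowspace, and it does not depend on the qualities, the request probabilities, $K$ or $\lambda$.

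**Theorem 1** (One rounding serves every request)**.** *Suppose the signal operators commute. For any code $Q$ of rank at most $R$, draw $S$ from (1). For every request $j$, every $K\ge2$ and every $\lambda\ge0$,*

$$\mathbb E\,g_j(S)\ \ge\ G(QA_jQ^T)+c_j\,\|(I-P)A_jP\|_F^2,\qquad c_j=\frac\lambda4+\frac{(1-\|A_j\|)^R}{140}.\tag{2}$$

Here $\|A_j\|<1$ is the operator norm, so $c_j>0$ even for pure matching. The remainder vanishes exactly when the rowspace is invariant under $A_j$. Averaging over requests therefore determines all optima.

**Theorem 2** (Exact allocation for commuting requests)**.** *Suppose the signal operators commute, and fix $K\ge2$ and $\lambda\ge0$. The maximum of $F$ over all linear codes of rank at most $R$ equals $f^*$. A rowspace is optimal if and only if it has the form*

$$\mathcal W_1\oplus\dots\oplus\mathcal W_q,\qquad \mathcal W_e\subseteq E_e,$$

*and some set $S$ with $|S|\le R$ and $f(S)=f^*$ has exactly $\dim\mathcal W_e$ coordinates in $E_e$ for every $e$. If the operators have no common null vector, every optimum has rank $R$. Moreover, every code satisfies*

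$$\sum_jp_jc_j\,\|(I-P)A_jP\|_F^2\ \le\ f^*-F(Q).\tag{3}$$

For disjoint blocks, each joint eigenspace with a positive quality lies inside one block. Since $G$ strictly increases with each quality, an optimal set keeps leading directions in every block. This recovers the optimal rowspaces of Anonymous (2026).

The earlier proof divides the trace of $P$ among the blocks and rearranges each block's spectrum separately. With overlap, the separately rearranged spectra need not belong to one code. We instead decide one coordinate at a time whether to keep it, using the conditional probabilities of (1). When that coordinate has the lowest remaining quality for request $j$, the decision moves $QA_jQ^T$ along a rank-one segment, up to rotation. Each request can be analyzed in its own order, because all orders produce the same law (Appendix B).

These segments need not follow eigenvectors, so curvature in the individual canonical correlations does not directly apply. Appendix A proves that $\Phi_K$ is strictly convex in *every* rank-one direction. This step is needed only for matching. For $\Lambda$ alone, the inequality without remainder follows at once from Cauchy–Binet and the concavity of the logarithm.

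### 3.1 The assumption cannot be weakened

**Proposition 3** (Invariant optima require commutativity)**.** *Fix $K\ge2$ and $\lambda\ge0$. If the signal operators do not all commute, there are a budget $R$ and positive request probabilities for which some code strictly outperforms every code of rank at most $R$ whose rowspace is invariant under all the operators.*

Thus invariant optima exist for all budgets and request probabilities exactly when the operators commute (Appendix B.3).

### 3.2 Local optima also avoid mixed directions

Call a request *flat* if its positive qualities are all equal. The common value may differ between requests, and their supports may overlap in any pattern.

**Proposition 4** (Local maxima for flat requests)**.** *Suppose the operators commute and every request is flat. Every local maximizer of $F$ among rowspaces of a fixed dimension is a direct sum of subspaces of the joint eigenspaces.*

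The proposition concerns the form of a local maximizer. Its allocation need not be globally optimal. Appendix B.4 gives the proof.

## 4 Overlap makes matching harder than prediction

Prediction values coordinate $i$ by $-\frac12\sum_jp_j\log(1-a_{ji})$, whatever else is stored. Keeping the $R$ largest values is optimal over all linear codes (Appendix C.2). Under matching, the value of a coordinate depends on the other stored coordinates. The algorithms below assume access to the Gaussian integrals $g_j(S)$.

**Theorem 5** (Computing the allocation)**.** *Suppose the operators commute, and fix $K\ge2$.*

*(a) For every $\lambda\ge0$, adding the coordinate of largest marginal gain $R$ times attains at least $1-1/e$ times the maximum over all linear codes.*

*(b) For $\lambda=0$ and every $\epsilon\in(0,1/e)$, approximating that maximum within a factor $1-1/e+\epsilon$ is NP-hard. This holds even when all positive qualities equal one constant depending only on $K$ and $\epsilon$.*

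*(c) For every fixed $\lambda\ge0$ and $a\in(0,1)$, finding an optimal set is NP-hard, even when each request has at most two positive qualities, all equal to $a$.*

*(d) If every request is flat and supported on an interval of coordinates, a linear program with at most $(n+1)N$ variables gives a code that is optimal over all subspaces, for every $\lambda\ge0$.*

The combinatorial ingredients are classical (Nemhauser et al., 1978; Feige, 1998). Theorem 2 transfers them to the continuous problem. In particular, no mixture of directions escapes the hardness in (b). Part (d) includes nested targets, sliding windows and the introductory example. Appendix C.1 proves all four parts.

## 5 What an attained score implies about prediction

Let $J(Q)=\sum_jp_j\Phi_K(QA_jQ^T)$ be the average matching gain. Let $\Delta(Q)$ be the predictive regret, that is, the shortfall in average predictive information from the best code of rank at most $R$. Write $J(S)$ and $\Delta(S)$ for coordinate codes. With all sets restricted to $|S|\le R$, put

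$$J_0=\max_{\Delta(S)=0}J(S),\qquad \lambda_*=\max_{\Delta(S)>0}\frac{[J(S)-J_0]_+}{\Delta(S)},$$

where an empty maximum is zero.

**Corollary 6** (Matching gain forces predictive regret)**.** *For commuting operators, every linear code of rank at most $R$ satisfies*

$$J(Q)\le J_0+\lambda_*\Delta(Q),$$

*and no smaller nonnegative constant can replace $\lambda_*$. For $\lambda>\lambda_*$,*

$$\Delta(Q)\le\frac{f^*-F(Q)}{\lambda-\lambda_*}.$$

A finite predictive weight therefore makes every optimum prediction-optimal. Anonymous (2026, Corollary 8) obtains such a threshold for two disjoint blocks of equal size and quality. Appendix C.2 proves the extension.

## 6 Conclusion

When Gaussian requests share an eigenbasis, finite-candidate matching selects whole eigendirections, however the requests overlap. The continuous problem becomes a selection problem whose best polynomial-time approximation ratio is $1-1/e$, unless P = NP. These are population results for linear codes and the Bayes critic, with no source observation supplied after encoding. The form of the optimum for noncommuting requests remains open.

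## Supporting material

| Result | Proof |
|---|---|
| Rank-one curvature of the matching gain | Appendix A |
| Theorems 1 and 2, Propositions 3 and 4 | Appendix B |
| Theorem 5 and Corollary 6 | Appendix C |

Mutual information is written $\mathsf I$ to distinguish it from the identity matrix.

## A Curvature of the matching gain in every rank-one direction

### A.1 The candidate channel

Let $B_1,\dots,B_K,W$ be independent $\mathcal N(0,I_r)$ vectors, and let $\kappa$ be an independent uniform index. For $0\preceq M\prec I_r$, define

$$\Omega=(I-M)^{-1}-I,\qquad O=\Omega^{1/2}B_\kappa+W,\qquad \Phi_K(M)=\mathsf I(\kappa;O\mid B_1,\dots,B_K).\tag{4}$$

This is the matching gain of Section 2. Indeed, $X_j$ is a linear function of $Z$ plus independent Gaussian noise of nonsingular covariance. After whitening that noise, the target is $HZ+W'$ for some matrix $H$ and standard Gaussian $W'$. The index posterior depends on the target only through $H^THZ+H^TW'$, so the gain depends only on $\Omega=H^TH$. Finally, $(I+\Omega)^{-1}=\operatorname{Cov}(Z\mid X_j)=I-QA_jQ^T$.

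By rotational invariance, $\Phi_K(M)$ depends only on the spectrum of $M$. Appending a zero eigenvalue adds only independent noise and leaves the gain unchanged.

**Lemma 7** (Rank-one curvature)**.** *Let $0\preceq M\prec I$ and $v\ne0$, and put $\beta=v^T(I-M)^{-1}v$. The function $h(t)=\Phi_K(M+tvv^T)$ is twice continuously differentiable on $[0,1/\beta)$, and*

$$h'(0)\ge\frac{\beta\det(I-M)}{2\pi},\qquad h''(0)\ge\frac{\beta}{11}\,h'(0).\tag{5}$$

Anonymous (2026, Lemma 6) proves positivity of both derivatives when $v$ is an eigenvector of $M$. We use two ideas from that proof: the log-concave representation of posterior pairs, and integration by parts in the channel noise. A general direction can have components in which the channel is arbitrarily weak or absent, and shifting the noise does not control those components. We bound them with a mixed pair moment and optimize the split between the two estimates.

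### A.2 Reduction to posterior moments

Put $D=I-M=(I+\Omega)^{-1}$ and $w=D^{-1}v$, so that $\beta=w^TDw$. Let $\mathcal G=\sigma(B_1,\dots,B_K,O)$ and $\Sigma=\operatorname{Cov}(B_\kappa\mid\mathcal G)$. Define

$$e=w^T\big(B_\kappa-\mathbb E[B_\kappa\mid\mathcal G]\big),\qquad V=w^T\Sigma w,$$

$$m_2=\mathbb EV,\qquad \rho=\mathbb EV^2,\qquad m_4=\mathbb Ee^4.$$

By the Sherman–Morrison formula, replacing $M$ by $M+tvv^T$ replaces $\Omega$ by $\Omega+s(t)ww^T$, where $s(t)=t/(1-\beta t)$. This is the channel that reveals $O$ together with $\sqrt{s}\,w^TB_\kappa+W_0$, for an independent standard normal $W_0$. Hence

$$h(t)=h(0)+\mathsf I\big(w^TB_\kappa;\ \sqrt{s(t)}\,w^TB_\kappa+W_0\ \big|\ \mathcal G\big).$$

For a finitely valued real input $\xi$, the function $s\mapsto\mathsf I(\xi;\sqrt s\,\xi+W_0)$ is twice continuously differentiable on $[0,\infty)$. Its first derivative is half the expected posterior variance, and its second is minus half the expected squared posterior variance (Guo et al., 2005; 2011). Apply this conditionally on $\mathcal G$. All posterior variances are at most $\max_k(w^TB_k)^2$, so we may differentiate under the expectation. This proves the asserted smoothness. Since $s'(0)=1$ and $s''(0)=2\beta$,

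$$h'(0)=\tfrac12m_2,\qquad h''(0)=\beta m_2-\tfrac12\rho .$$

Lemma 7 therefore follows from the two estimates

$$\rho\le\tfrac{21}{11}\,\beta m_2,\qquad m_2\ge\frac{\beta\det D}{\pi}.\tag{6}$$

### A.3 Moments of posterior pairs

**Lemma 8** (Directional and mixed moments)**.** *With $\Gamma=(2I+\Omega)^{-1}$, every $y\in\mathbb R^r$ satisfies*

$$m_4+3\rho\le12\,(w^T\Gamma w)\,m_2,\qquad 4\,\mathbb E(w^T\Sigma y)^2\le18\,(y^T\Gamma y)\,m_2.\tag{7}$$

*Proof.* Let $\pi_k=\Pr(\kappa=k\mid\mathcal G)$. Define a finite measure $\mu$ on $\mathbb R^r$ by

$$\int\psi\,\mathrm d\mu=\mathbb E\sum_{k<l}\pi_k\pi_l\,\psi(B_k-B_l).$$

For even $\psi$ with $\psi(0)=0$, the inner sum is half the expectation of $\psi$ at the difference of two independent posterior draws. Put $e_y=y^T(B_\kappa-\mathbb E[B_\kappa\mid\mathcal G])$. Expanding these differences gives

$$\int(w^Td)^2\,\mathrm d\mu=m_2,\qquad \int(w^Td)^4\,\mathrm d\mu=m_4+3\rho,\tag{8}$$

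$$\int(w^Td)^2(y^Td)^2\,\mathrm d\mu=\mathbb E\big[e^2e_y^2+V\,y^T\Sigma y+2(w^T\Sigma y)^2\big]\ge4\,\mathbb E(w^T\Sigma y)^2.\tag{9}$$

The inequality uses conditional Jensen for the first term and Cauchy–Schwarz for the second.

**The pair measure is a log-concave mixture.** Let $\phi$ be the standard Gaussian density on $\mathbb R^r$, and put $L_k(o)=\phi(o-\Omega^{1/2}B_k)$. Given the candidates, $O$ has density $K^{-1}\sum_kL_k$, and $\pi_k=L_k/\sum_lL_l$. By symmetry,

$$\int\psi\,\mathrm d\mu=\frac{K-1}2\,\mathbb E_B\int\psi(B_1-B_2)\,\frac{L_1L_2}{\sum_kL_k}\,\mathrm do.\tag{10}$$

The vectors $c=(B_1+B_2)/2$ and $d=B_1-B_2\sim\mathcal N(0,2I)$ are independent. Substitute $o=\Omega^{1/2}c+o'$, and hold $c,o',B_3,\dots,B_K$ fixed. Set

$$\theta(d)=\tfrac12o'^T\Omega^{1/2}d,\qquad \gamma(d)=\tfrac18d^T\Omega d,\qquad C=\sum_{k\ge3}\frac{L_k}{\phi(o')}.$$

The number $C\ge0$ does not depend on $d$, and $L_{1,2}=\phi(o')\exp(\pm\theta-\gamma)$. Therefore

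$$\frac{L_1L_2}{\sum_kL_k}=\phi(o')\exp(-\gamma)\,\chi(d),\qquad \chi=\frac1{\exp\theta+\exp(-\theta)+C\exp\gamma}.$$

The function $\chi$ is positive, bounded and even. It is log-concave because $-\log\chi$ is a log-sum-exp of convex functions. Multiplying by the density of $d$ shows that $\mu$ is a nonnegative mixture of probability densities proportional to

$$\exp\big(-\tfrac18d^T\Gamma^{-1}d\big)\,\chi(d).\tag{11}$$

**Moments of one component.** Write $\langle\cdot\rangle$ for expectation under (11). Fix $x\ne0$, and put $\xi=x^Td$ and $\sigma^2=4x^T\Gamma x$. A vector $U\sim\mathcal N(0,4\Gamma)$ decomposes as $(x^TU)x'+U^\perp$, where $x'=\Gamma x/(x^T\Gamma x)$ and $U^\perp$ is a centered Gaussian vector independent of $x^TU$. Thus the density of $\xi$ at $t$ is proportional to the $\mathcal N(0,\sigma^2)$ density times $\mathbb E\chi(tx'+U^\perp)$.

The last factor is even. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). It is therefore nonincreasing in $|t|$ and has nonpositive covariance with $t^2$. Use this first under $\mathcal N(0,\sigma^2)$ and then under that law weighted by $t^2$. We obtain

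$$\langle\xi^2\rangle\le\sigma^2,\qquad \langle\xi^4\rangle\le3\sigma^2\langle\xi^2\rangle\le3\sigma^4.\tag{12}$$

Also, $|\xi|$ has a log-concave density on $[0,\infty)$. For such a density, the normalized moments $\langle|\xi|^k\rangle/k!$, $k=0,1,\dots$, form a log-concave sequence (Karlin et al., 1961). The orders $0,2,4$ give

$$\langle\xi^4\rangle\le6\langle\xi^2\rangle^2.\tag{13}$$

Taking $x=w$ in (12) gives $\langle(w^Td)^4\rangle\le12(w^T\Gamma w)\langle(w^Td)^2\rangle$. For $y\ne0$, apply Cauchy–Schwarz, then (13) with $x=w$ and (12) with $x=y$:

$$\langle(w^Td)^2(y^Td)^2\rangle\le\sqrt6\,\langle(w^Td)^2\rangle\cdot4\sqrt3\,y^T\Gamma y\le18\,(y^T\Gamma y)\,\langle(w^Td)^2\rangle .$$

The case $y=0$ is trivial. Both resulting bounds are linear in the measure, so they hold for $\mu$. Equations (8) and (9) now give (7). □

### A.4 Shifting the noise in an arbitrary direction

Fix $z\in\mathbb R^r$, and put

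$$\nu=z^TW,\qquad T=w^T\Sigma\,\Omega^{1/2}z,\qquad y=w-\Omega^{1/2}z.$$

Then $V-T=w^T\Sigma y$. Let $\partial$ denote differentiation in $W$ along $z$, with the candidates and $\kappa$ fixed. Differentiating the posterior weights gives $\partial e=-T$, and $\partial T$ is $\mathcal G$-measurable. These quantities are bounded by polynomials in $\max_k\|B_k\|$, which justifies Gaussian integration by parts:

$$\mathbb E[\nu e^3]=\mathbb E\,\partial(e^3)=-3\,\mathbb E[VT],$$

$$\mathbb E[\nu^2e^2]=\|z\|^2m_2+\mathbb E\,\partial^2(e^2)=\|z\|^2m_2+2\,\mathbb ET^2.$$

The second line uses $\mathbb E[e\,\partial T]=0$. Since $\nu=z^TO-z^T\Omega^{1/2}B_\kappa$, we also have $\mathbb E[\nu e\mid\mathcal G]=-T$. It follows that

$$\mathbb E(e^2-V)^2=m_4-\rho,\qquad \mathbb E(\nu e+T)^2=\|z\|^2m_2+\mathbb ET^2,$$

$$\mathbb E\big[(e^2-V)(\nu e+T)\big]=-2\,\mathbb E[VT].$$

Consequently

$$0\le\mathbb E\big\{e^2-V+2(\nu e+T)\big\}^2=m_4-5\rho+4\,\mathbb E(V-T)^2+4\|z\|^2m_2 .$$

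Add $8\rho$ to both sides and apply both parts of Lemma 8:

$$8\rho\le\big\{12\,w^T\Gamma w+18\,y^T\Gamma y+4\|z\|^2\big\}\,m_2.\tag{14}$$

Choose coordinates in which $\Omega=\operatorname{diag}(s_i)$, and take

$$z_i=\frac{9\sqrt{s_i}}{4+11s_i}\,w_i,\qquad\text{so that}\qquad y_i=\frac{4+2s_i}{4+11s_i}\,w_i .$$

With $u_i=s_i/(1+s_i)\in[0,1)$, the braces in (14) equal

$$\sum_iw_i^2\left(\frac{12}{2+s_i}+\frac{36}{4+11s_i}\right)=\sum_i\frac{w_i^2}{1+s_i}\left(\frac{12}{2-u_i}+\frac{36}{4+7u_i}\right).$$

The last parenthesis is convex in $u_i\in[0,1]$, with endpoint values $15$ and $168/11$. Since $\sum_iw_i^2/(1+s_i)=\beta$, we get $8\rho\le\frac{168}{11}\beta m_2$. This is the first estimate in (6).

### A.5 A lower bound on the slope

Let $\bar L$ be the marginal density of $O$, and put $\ell_k=L_k/\bar L$. Start from the law under which $O$ and the candidates are independent, and weight it by $\ell_1\ell_2$. Write $\widetilde{\mathbb E}$ for expectation under the resulting probability law. Given $O$, the vectors $B_1,B_2$ are now independent Gaussians with a common mean and covariance $D$. The other candidates remain independent standard Gaussians. Equations (8) and (10) give

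$$m_2=\frac{K-1}2\,\widetilde{\mathbb E}\,\frac{(w^Td)^2}{\sum_k\ell_k}\ \ge\ \frac{K-1}2\,\frac{\big(\widetilde{\mathbb E}|w^Td|\big)^2}{\widetilde{\mathbb E}\sum_k\ell_k},$$

by Cauchy–Schwarz. Here $w^Td\sim\mathcal N(0,2\beta)$, so the last numerator is $4\beta/\pi$. For $k\ge3$, $\widetilde{\mathbb E}\ell_k=1$. For $k=1,2$, $\widetilde{\mathbb E}\ell_k$ is the second moment of $\ell_k$ under the independent law, which is the Gaussian integral $\prod_i(1+s_i)=1/\det D$. The denominator is thus at most $K/\det D$, and

$$m_2\ge\frac{2(K-1)}{\pi K}\,\beta\det D\ge\frac{\beta\det D}\pi .$$

This completes (6) and the proof of Lemma 7. □

## B Determinantal rounding and every maximizing rowspace

### B.1 A Jensen inequality for compressions

Fix $\alpha\ge0$, and let $\mathcal D_r=\{M:0\preceq M\preceq\alpha I_r\}$. A function on $\mathcal D_r$ is *spectral* if it is invariant under orthogonal conjugation. It is *rank-one convex* if it is convex on every segment in $\mathcal D_r$ whose endpoints differ by a rank-one matrix.

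**Lemma 9** (Determinantal Jensen inequality)**.** *Let $\Psi$ be spectral and rank-one convex on $\mathcal D_r$. If $A=\operatorname{diag}(a_1,\dots,a_N)$ with $a_i\in[0,\alpha]$, and $QQ^T=I_r$, then*

$$\Psi(QAQ^T)\le\sum_{|S|=r}\det(Q_S)^2\,\Psi\big(\operatorname{diag}(a_i)_{i\in S}\big).\tag{15}$$

Iterated rank-one splitting is familiar from the calculus of variations (Dacorogna, 2008). Rounding through a sequence of one-dimensional decisions also underlies pipage rounding (Ageev & Sviridenko, 2004) and interlacing families (Marcus et al., 2015). The step needed here is that deciding a coordinate of extreme quality is a rank-one splitting.

*Proof.* The cases $r=0$ and $r=N$ are equalities. Assume $0<r<N$.

**Splitting at one coordinate.** Choose a coordinate, relabel it $N$, and put $\tau=P_{NN}$. Multiplying $Q$ on the left by an orthogonal matrix changes neither side of (15). We may therefore assume that its last column is $(0,\dots,0,\sqrt\tau)^T$. Then $Q=Q(1-\tau)$, where

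$$Q(s)=\begin{pmatrix}Q_1&0\\ \sqrt s\,x^T&\sqrt{1-s}\end{pmatrix},\qquad 0\le s\le1.$$

Here $Q_1$ has $r-1$ orthonormal rows, and $x\in\mathbb R^{N-1}$ is a unit vector orthogonal to them. If $\tau=1$, choose any such $x$, which is possible because $r<N$. Let $Q_0$ be $Q_1$ with the row $x^T$ appended. Put $A'=\operatorname{diag}(a_1,\dots,a_{N-1})$ and $D_s=\operatorname{diag}(1,\dots,1,\sqrt s)$.

Suppose $a_N$ is a smallest or largest entry of $A$, and set $\varepsilon=1$ or $\varepsilon=-1$ accordingly. Then $H=\varepsilon\,Q_0(A'-a_NI)Q_0^T$ is positive semidefinite, and

$$Q(s)AQ(s)^T=a_NI+\varepsilon D_sHD_s .$$

The matrices $D_sHD_s$ and $H^{1/2}D_s^2H^{1/2}$ have the same spectrum. Hence $Q(s)AQ(s)^T$ has the same spectrum as

$$M(s)=a_NI+\varepsilon H^{1/2}D_s^2H^{1/2}=M(0)+\varepsilon s\,vv^T,\tag{16}$$

where $v$ is the last column of $H^{1/2}$ and

$$\|v\|^2=\varepsilon\,x^T(A'-a_NI)x.\tag{17}$$

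In particular $M(s)\in\mathcal D_r$, and $s\mapsto\Psi(Q(s)AQ(s)^T)$ is convex on $[0,1]$. Evaluating at $s=1-\tau$ gives

$$\Psi(QAQ^T)\le\tau\,\Psi(Q_1A'Q_1^T\oplus a_N)+(1-\tau)\,\Psi(Q_0A'Q_0^T).\tag{18}$$

**Induction.** We argue by induction on $N$, for all $r$ and $\Psi$, and split at a smallest entry of $A$. The function $M\mapsto\Psi(M\oplus a_N)$ is spectral and rank-one convex on $\mathcal D_{r-1}$. The induction hypothesis therefore applies to both terms of (18). The resulting weights are those of (15), because

$$\det(Q_S)^2=\begin{cases}\tau\,\det\big((Q_1)_{S\setminus\{N\}}\big)^2,&N\in S,\\[2pt] (1-\tau)\det\big((Q_0)_S\big)^2,&N\notin S.\end{cases}$$

This proves the lemma. □

The last display holds at any coordinate. Summing its first case shows that $\Pr(i\in S)=P_{ii}$ under (1).

### B.2 Proofs of Theorems 1 and 2

**The rounding bound.** Fix $j$ and take $\alpha=\|A_j\|<1$. Let $M\in\mathcal D_r$ and $v\ne0$. Then $\beta=v^T(I-M)^{-1}v\ge\|v\|^2$ and $\det(I-M)\ge(1-\alpha)^R$. The determinant lemma gives $\Lambda(M+tvv^T)=\Lambda(M)-\frac12\log(1-\beta t)$. Lemma 7 and $22\pi<70$ therefore yield

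$$\frac{\mathrm d^2}{\mathrm dt^2}\,G(M+tvv^T)\Big|_{t=0}\ge\beta^2\left(\frac{\det(I-M)}{22\pi}+\frac\lambda2\right)\ge2c_j\|v\|^4.\tag{19}$$

The second derivative of $\operatorname{tr}[(M+tvv^T)^2]$ is $2\|v\|^4$. Since (19) holds at every base point, $\Psi(M)=G(M)-c_j\operatorname{tr}(M^2)$ is spectral and rank-one convex on $\mathcal D_r$. Lemma 9 gives

$$\mathbb E\,g_j(S)-G(QA_jQ^T)\ge c_j\Big\{\mathbb E\sum_{i\in S}a_{ji}^2-\operatorname{tr}\big[(QA_jQ^T)^2\big]\Big\}.$$

Using $\Pr(i\in S)=P_{ii}$, the braces equal

$$\operatorname{tr}(PA_j^2)-\operatorname{tr}(PA_jPA_j)=\|(I-P)A_jP\|_F^2 .$$

This proves Theorem 1. □

**Attainment and equality.** Average (2) over requests. Every sampled set has at most $R$ elements, so $\mathbb Ef(S)\le f^*$. This proves (3) and $F(Q)\le f^*$. A maximizing coordinate code attains $f^*$.

At any optimum, (3) forces $(I-P)A_jP=0$ for every $j$. By symmetry, $P$ commutes with every $A_j$. The projectors onto the joint eigenspaces are polynomials in the $A_j$, so $P$ commutes with them too. The rowspace is thus a direct sum of subspaces $\mathcal W_e\subseteq E_e$.

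On such a sum, $A_j$ acts on each $\mathcal W_e$ by the same scalar as on $E_e$. Every $QA_jQ^T$ then has the same spectrum as for a coordinate set with $\dim\mathcal W_e$ elements in $E_e$. The rowspace is optimal exactly when that set is, which proves both directions of the characterization.

Finally, the first bound in (5) shows that $G$ strictly increases with each eigenvalue. Appending a zero eigenvalue leaves $G$ unchanged. If there is no common null vector, every coordinate has positive quality for some request, so adding it strictly increases $f$. Every maximizing set then has size $R$. This proves Theorem 2. □

### B.3 Proof of Proposition 3

Suppose $A_1A_2\ne A_2A_1$. Let $\Pi_t$ project onto the eigenspaces of $A_1$ with eigenvalue above $t$. Since $A_1=\int_0^1\Pi_t\,\mathrm dt$, some $\Pi_t$ with $0<t<1$ fails to commute with $A_2$. Its range $\mathcal W_*$ is not invariant under $A_2$. Set $R=\dim\mathcal W_*$.

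Let $\mathcal W$ have dimension at most $R$ and be invariant under all the operators. Then $\mathcal W\ne\mathcal W_*$. List the eigenvalues of $A_1$ on $\mathcal W$ in decreasing order, padded with zeros to length $R$. This list is entrywise at most the list for $\mathcal W_*$, and at least one entry is smaller. Only finitely many lists can occur. By strict monotonicity of $G$, there is an $\eta>0$ such that every such $\mathcal W$ loses at least $\eta$ to $\mathcal W_*$ on request 1.

All request values of all codes lie in $[0,L]$ for some finite $L$. Choose positive probabilities with $p_1\eta>(1-p_1)L$. Then $\mathcal W_*$ strictly outperforms every common invariant subspace within the budget. □

### B.4 Proof of Proposition 4

Let $Q$ be a local maximizer, and let $\mathbf e_i$ be the $i$th coordinate vector. We show that

$$A_jP\mathbf e_i=a_{ji}P\mathbf e_i\qquad\text{for all }i,j.\tag{20}$$

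If $P_{ii}\in\{0,1\}$, then $P\mathbf e_i$ is $0$ or $\mathbf e_i$, and (20) holds.

Otherwise, use the path $Q(s)$ of Appendix B.1 at coordinate $i$. It passes through the given rowspace at the interior point $s=1-\tau$, where $\tau=P_{ii}$. For a flat request, $a_{ji}$ is a smallest or largest entry of $A_j$. Thus (16) applies to all requests along the same path, with vectors $v_j$. By (19), $F(Q(s))$ is convex, and it is strictly convex if some $v_j\ne0$.

An interior local maximum therefore forces every $v_j=0$. The matrix in (17) is semidefinite, so $A_j'x=a_{ji}x$. Now $P\mathbf e_i$ is a multiple of the transposed last row of $Q$, namely $(\sqrt{1-\tau}\,x^T,\sqrt\tau)^T$, and (20) follows.

Equation (20) says that $A_jP=PA_j$. The rowspace splits as in Appendix B.2. □

## C Computation and predictive regret

### C.1 Proof of Theorem 5

**Diminishing gains.** Fix a request $j$. For each coordinate $i$, let $\mathcal O_i$ consist of the candidate entries $B_{1i},\dots,B_{Ki}$ and the target entry

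$$X_i=\sqrt{a_{ji}}\,B_{\kappa i}+\sqrt{1-a_{ji}}\,W_i .$$

The matching gain of a set $S$ is $\mathsf I(\kappa;\mathcal O_S)$, and the $\mathcal O_i$ are independent given $\kappa$. As in Krause & Guestrin (2005), the marginal gain of $i\notin S$ is

$$\mathsf I(\kappa;\mathcal O_i\mid\mathcal O_S)=\mathsf I(\kappa;\mathcal O_i)-\mathsf I(\mathcal O_i;\mathcal O_S).\tag{21}$$

It is nonnegative and nonincreasing in $S$. The predictive term is additive and nonnegative. Hence each $g_j$, and also $f$, is nondecreasing and submodular, with value zero on the empty set.

For such a function, $R$ greedy steps attain at least $(1-1/e)\max_{|S|\le R}f(S)$ (Nemhauser et al., 1978). Theorem 2 identifies this maximum with the maximum over all linear codes, proving (a).

**Hardness of approximation.** Given subsets $C_1,\dots,C_N$ of $\{1,\dots,n\}$, let $\omega$ be the largest fraction of elements covered by $R$ of them. For every $\delta>0$, approximating $\omega$ within a factor $1-1/e+\delta$ is NP-hard (Feige, 1998, Theorem 5.3).

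Make each element $j$ a request of probability $1/n$. Set $a_{ji}=a$ if $j\in C_i$, and $a_{ji}=0$ otherwise. A coordinate code earns zero on an uncovered request and between $\Phi_K(a)$ and $\log K$ on a covered one. By Theorem 2,

$$\Phi_K(a)\,\omega\le\max_QF(Q)\le(\log K)\,\omega .$$

As $a\uparrow1$, nearest-candidate decoding has vanishing error probability, since the scalar candidates are almost surely distinct. Fano's inequality gives $\Phi_K(a)\to\log K$. Fix a rational $a$ with

$$(1-1/e+\epsilon)\,\frac{\Phi_K(a)}{\log K}>1-1/e+\epsilon/2 .$$

An approximation to $\max_QF(Q)$ within $1-1/e+\epsilon$, divided by $\log K$, then approximates $\omega$ within $1-1/e+\epsilon/2$. This proves (b).

**Hardness at every quality.** Let $\gamma_k=G(aI_k)$. By (21), $2\gamma_1-\gamma_2=\mathsf I(\mathcal O_1;\mathcal O_2)$ for two coordinates of quality $a$. This is positive by the covariance test of Anonymous (2026, Appendix D.1.3): since $\mathbb E[B_{1i}X_i\mid\kappa]=\sqrt a\,\mathbf 1_{\{\kappa=1\}}$,

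$$\operatorname{Cov}(B_{11}X_1,\ B_{12}X_2)=a(K-1)/K^2>0 .$$

Given a simple graph on $N$ vertices, use one coordinate per vertex and one two-coordinate request per edge. Add single-coordinate requests until every coordinate belongs to exactly $N$ requests. Give all $n$ requests equal probability and quality $a$. If $S$ has size $R$ and contains $m(S)$ edges, then

$$n\,f(S)=NR\,\gamma_1-(2\gamma_1-\gamma_2)\,m(S).$$

Every optimal set has size $R$, and it contains no edge exactly when the graph has an independent set of that size. The latter decision problem is NP-complete (Karp, 1972), proving (c).

**Interval requests.** Let request $j$ have quality $a_j$ on an interval $\mathcal I_j$. Put $\delta_{jk}=G(a_jI_k)-G(a_jI_{k-1})$ for $1\le k\le|\mathcal I_j|$. By submodularity, $\delta_{jk}$ is nonincreasing in $k$. Consider

$$\max\ \sum_{j,k}p_j\delta_{jk}y_{jk}\qquad\text{subject to}\qquad\sum_ky_{jk}=\sum_{i\in\mathcal I_j}x_i,\quad\sum_ix_i=R,\quad0\le x,y\le1 .$$

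When $x$ is the indicator of $S$, the best $y$ fills the first $|S\cap\mathcal I_j|$ entries for each request and has value $f(S)$.

The coefficients of $x$ in the equality constraints form a zero–one matrix with consecutive ones in each row. Such a matrix is totally unimodular, and it remains so after appending the signed unit columns for $y$. With integer right-hand sides and bounds, all vertices are therefore integral (Schrijver, 1986, Chapter 19). An optimal vertex maximizes $f$ over sets of size $R$. Monotonicity and Theorem 2 make it optimal over all linear codes, proving (d). □

### C.2 Proof of Corollary 6

Draw $S$ from (1). Theorem 1 at $\lambda=0$ gives $J(Q)\le\mathbb EJ(S)$. Dividing (2) by $\lambda$ and letting $\lambda\to\infty$ gives the same comparison for predictive information. Hence the largest predictive information $\Lambda^*$ is attained by a coordinate set, and $\mathbb E\Delta(S)\le\Delta(Q)$.

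By definition, every set with $|S|\le R$ satisfies $J(S)\le J_0+\lambda_*\Delta(S)$. Therefore

$$J(Q)\le\mathbb EJ(S)\le J_0+\lambda_*\,\mathbb E\Delta(S)\le J_0+\lambda_*\Delta(Q).$$

If $\lambda_*>0$, a set attaining the maximum that defines it gives equality with positive regret. The constant therefore cannot be reduced.

Finally, $f^*\ge J_0+\lambda\Lambda^*$, so

$$F(Q)=J(Q)+\lambda\{\Lambda^*-\Delta(Q)\}\le f^*-(\lambda-\lambda_*)\,\Delta(Q).$$

Rearranging proves the second bound. □
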